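# Optimal Identification of Heterogeneity in Distributed Learning with Any Number of Data Blocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We test whether a component of an M-estimation parameter is common to $K$ data blocks, each holding at least $n$ observations. Xiao, Gu and Chen (2025) proved that a combination of a Wald test and an extreme contrast test is consistent under suitable signal conditions when $K=o(n)$. We remove the restriction on $K$ and determine the smallest detectable heterogeneity. When $s$ blocks deviate, the minimax size of the deviation is, up to constants,
$$
1\wedge\min_{q\in\{1,2,\dots\}}\left\{\sqrt{\frac qn}\Big(\frac K{s^2}\Big)^{1/(4q)}+\frac{q^2}{nL}\Big(\frac Ks\Big)^{1/(2q)}\right\},\qquad L=\min\{\log K,n\}.
$$
This holds for parameters of dimension at least two and all $s$ up to a fixed fraction of $K$. One test attains the rate for every $s$, controls the family-wise error rate in finite samples, and needs only second moments and one round of communication. The second term is an unavoidable cost of block-specific nuisance components. We also extend the asymptotic normality and consistency of Wald-type testing from $K=o(n)$ to $K=o(n^2\log^4n)$, and show that this order is optimal.

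## 1 Introduction

Distributed learning combines estimates computed on separate data blocks without moving the data. Averaging local M-estimators is efficient when the blocks share a parameter and are not too numerous (Zhang et al., 2013). When only some components are shared, weighted aggregation remains effective, provided one knows which components they are (Gu and Chen, 2023). Finding them is a testing problem. It is hardest when there are many small blocks, because the small biases of the local estimates accumulate.

The closest earlier work is Xiao, Gu and Chen (2025), abbreviated XGC. Their re-normalized Wald statistic is asymptotically normal when $K=o(n)$, and the test is consistent when its non-centrality diverges (their Theorem 1). Their extreme contrast test (ECT) is valid for any $K$. With $2v\ge4$ moments, it detects a range of parameter values of larger order than $K^{1/(2v)}n^{-1/2}$ (Theorems 2 and 3). Their combined test is analyzed for $K=o(n)$ (Theorems 5 and 7), and its local power for $K=o(\sqrt n)$ (Theorem 6). These results leave open which restrictions are inherent in the problem.

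More is known when unbiased local estimates exist. Baraud (2002) and Collier et al. (2017) give the minimax rates for sparse Gaussian means. Pesaran and Yamagata (2008) test slope homogeneity in large linear panels, and Raiola and Salish (2025) show that quadratic tests in that model detect $s$ deviating units at the scale $K^{1/4}(ns)^{-1/2}$. He et al. (2021) and Shu and Zhu (2026) test high-dimensional means by combining a maximum with U-statistics of fixed and growing orders, respectively. Ingster (2001) and Kania et al. (2025) study Gaussian null hypotheses that hold only up to a given tolerance. In our problem the null hypothesis is exact, and the bias depends on the choice of local estimator.

This paper determines the minimax separation rate for distributed M-estimation, with no logarithmic gap and no relation imposed between $K$ and $n$. Theorem 2 gives a test that attains the rate displayed in the abstract. Theorem 3 shows that no test does better, even with access to the pooled data. In particular, the detectable range drops from $K^{1/(2v)}n^{-1/2}$ to $\sqrt{L/n}$ under weaker moment conditions. The Gaussian rates hold at all sparsity levels until $K$ reaches the order $n^2\log^4n$, after which a slower rate appears. Theorem 1 gives a normally calibrated Wald-type test below that order.

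Several ideas are borrowed. Medians of subsample estimates go back to Nemirovsky and Yudin (1983). Products of independent estimates are used as in Chen and Qin (2010) and He et al. (2021). Bias reduction by polynomial approximation, paired with lower bounds by moment matching, follows Lepski et al. (1999), Cai and Low (2011) and Wu and Yang (2016). We apply it to the root of an estimating equation through the change of variables behind the counting formula of Kac (1943). Our least favorable loss uses a quantitative analogue of the smooth non-pluripolar curve of Diederich and Fornæss (1982).

Section 2 sets up the problem. Section 3 constructs the local estimators and the statistics. Section 4 combines the statistics and establishes optimality, and Section 5 concludes. The proofs are in the Appendix.

## 2 Preliminaries and Notations

We write $|\cdot|$ for the Euclidean norm and $B(\theta,r)$ for a closed ball. The symbol $\|\cdot\|$ denotes the operator norm of a matrix or the total variation of a measure, and $\|\cdot\|_2$ the $L^2$ norm of a random quantity. The Chebyshev polynomials are defined by $T_m(\cos x)=\cos mx$.

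There are $K\ge3$ independent blocks. Block $k$ contains $n_k$ i.i.d. observations $X_{k,i}$ from an unknown law $F_k$. It has a known loss $M_k(x;\theta)$ on $\Theta_k\subset\mathbb R^p$, and $\theta_k^*$ minimizes $\mathbb EM_k(X_{k,1};\theta)$. Put
$$n=\min_kn_k\ge2,\qquad N=\sum_kn_k,\qquad L=\min\{\log K,n\}.$$
We assume the following for every $k$, with a known constant $R\ge1$.

**Assumption 1 (Convexity and compactness).** The set $\Theta_k$ is compact and convex, with $B(\theta_k^*,1/R)\subset\Theta_k\subset B(\theta_k^*,R)$. The loss is convex and twice differentiable in $\theta$.

**Assumption 2 (Smoothness).** The Hessian $\nabla^2M_k(x;\cdot)$ is $G_k(x)$-Lipschitz on $B(\theta_k^*,1/R)$. Each of $\nabla M_k(X_{k,1};\theta_k^*)$, $\nabla^2M_k(X_{k,1};\theta_k^*)$ and $G_k(X_{k,1})$ has $L^2$ norm at most $R$.

**Assumption 3 (Local strong convexity).** $H_k=\mathbb E\nabla^2M_k(X_{k,1};\theta_k^*)\succeq I/R$.

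These are the conditions of XGC with second moments in place of fourth, and without their conditions on the outer product of the gradient. We state explicitly the convexity and the inner ball, which are used in the proof of their Lemma 2. Constants $C,c$ depend only on $p$, $R$ and the level $\alpha$, unless stated otherwise, and may change from line to line.

For a component $j$, write $\vartheta_k=\theta_k^{(j),*}$. The null hypothesis is
$$\mathcal H_0^{(j)}:\ \vartheta_1=\dots=\vartheta_K,$$
with the other components unrestricted. The family-wise error rate (FWER) is the probability of rejecting at least one true $\mathcal H_0^{(j)}$, $1\le j\le p$. We usually omit $j$ from the notation.

Let $\vartheta_{(1)}\le\dots\le\vartheta_{(K)}$ be the ordered values. For integers $1\le s\le K/2$ and $q\ge1$, we measure heterogeneity by
$$
\Delta_s=\vartheta_{(K+1-s)}-\vartheta_{(s)},\qquad \Xi_q=\min_t\Big\{\sum_k(\vartheta_k-t)^{2q}\Big\}^{1/(2q)}.
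$$
Thus $\Delta_1$ is the range used by XGC. If $s$ blocks are shifted by $\Delta$ from a common value, then $\Delta_s=\Delta$. Every $t$ is at distance at least $\Delta_s/2$ from $s$ of the values, so
$$\Xi_q\ge s^{1/(2q)}\Delta_s/2.\tag{1}$$

The rate in the abstract is
$$
\psi_s=1\wedge\min_{q\ge1}a_qs^{-1/(2q)},\qquad a_q=\sqrt{\frac qn}\,K^{1/(4q)}+\frac{q^2}{nL}K^{1/(2q)}.
$$
We will use the bounds
$$a_q\ge\sqrt{L/(2n)},\qquad \psi_s\le9\sqrt{L/n}.\tag{2}$$
The first follows from $K^{1/(2q)}\ge L/(2q)$. The second is trivial if $L=n$, and otherwise follows by taking $q=\lceil L\rceil$.

## 3 Heterogeneity Tests of Wald-Type and Polynomial Contrast

### 3.1 Local Estimators with Small Bias

We work within one block and drop the index $k$. When a sample is divided into equal groups, leftover observations are discarded.

Divide $m$ observations into $g\le m$ equal groups. In each group, compute the M-estimator and the empirical Hessian at that estimator. Let $(\tilde\theta,\tilde H)$ be the entrywise medians over the groups. Assumption 1 gives $|\tilde\theta^{(j)}-\vartheta|\le R$.

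**Lemma 1.** *For all $y>0$,*
$$\mathrm P(|\tilde\theta-\theta^*|>y)\le\big(C\sqrt{g/m}\,/y\big)^g.$$
*For $y\le1/(2R)$, the same bound holds for $|\tilde\theta-\theta^*|+\|\tilde H-H\|$.*

We now build an estimator $Y=Y(b,\ell)$ of $\vartheta$ from $b$ observations. The parameter $\ell\in(0,b]$ trades bias for variance. The construction uses constants $C_*,c_0,b_0$, which depend only on $(p,R)$ and are fixed in Appendix B.2.

If $b<b_0$, let $Y$ be component $j$ of the M-estimator. Otherwise set
$$x=\log b+\min\{\ell,c_0b\},\qquad \varrho=C_*\sqrt{x/b},$$
and let $D$ be the smallest odd integer with $D\ge x/(40p)$. Let $\kappa(z)=\sum_{i\le4D}\kappa_iz^i$ be the probability density on $[-1,1]$ proportional to $\{T_D(z)/z\}^4$. Divide the sample into three equal parts.

1. From the first part, compute $(\tilde\theta,\tilde H)$ with $g=\lceil6x\rceil$, and put $\mathcal B=B(\tilde\theta,\varrho)$. For any group of other observations, let $\hat\Gamma(\theta)$ be $\tilde H^{-1}$ times the group average of $\nabla M(X_i;\theta)$.

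2. Use the second part as one group, giving $\hat\Gamma_0$.

3. Divide the third part into $4pD+p+1$ equal groups. Index $4pD$ of them by $(e,l)$ with $e\le p$ and $l\le4D$, and set
$$\hat\kappa(\theta)=\prod_{e=1}^p\Big\{\frac1{3\varrho}\sum_{i=0}^{4D}\kappa_i\prod_{l=1}^i\frac{\hat\Gamma_{e,l}^{(e)}(\theta)}{3\varrho}\Big\}.$$
Let $\hat J(\theta)$ be the determinant whose $e$-th row is the $e$-th row of $\nabla\hat\Gamma(\theta)$, computed from the $e$-th of $p$ further groups. From the last group, compute
$$\hat r(\theta)=\{\theta-\tilde\theta-\hat\Gamma(\theta)+\hat\Gamma(\tilde\theta)\}^{(j)}.$$

4. Set
$$Y^\circ=\tilde\theta^{(j)}-\hat\Gamma_0^{(j)}(\tilde\theta)+\int_{\mathcal B}\hat r(\theta)\hat\kappa(\theta)\hat J(\theta)\,d\theta,\tag{3}$$
or $Y^\circ=\tilde\theta^{(j)}$ if $\tilde H$ is singular or $\mathcal B\not\subset\Theta$. Let $Y$ be the projection of $Y^\circ$ onto the interval $\tilde\theta^{(j)}\pm(R+e^{2x})$.

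The first two terms in (3) form a Newton step. The integral estimates the error of that step, with a polynomial kernel locating the root of the population gradient.

**Lemma 2.** *For all $b\ge1$ and $0<\ell\le b$,*
$$|\mathbb EY-\vartheta|\le\frac C{b(\ell+\log b)},\qquad \mathbb E(Y-\vartheta)^2\le C\Big(\frac1b+\frac{e^\ell}{b^2}\Big).$$
*If also $\ell=1$, $b\ge b_0$ and $\mathbb E|\nabla M(X;\theta^*)|^4\le R^4$, then $\mathbb E(Y-\vartheta-\bar\xi)^2\le Cb^{-3/2}$. Here $\bar\xi$ is the average of $-\{H^{-1}\nabla M(X_i;\theta^*)\}^{(j)}$ over the second part of the sample.*

### 3.2 A Debiased Wald-type Test

Block $k$ computes $Y_{k,1},\dots,Y_{k,4}$ from its four quarters, with $\ell=1$. Put $Y_k'=(Y_{k,1}+Y_{k,2})/2$ and $Y_k''=(Y_{k,3}+Y_{k,4})/2$, and define
$$
W=\frac{N^{-1}\sum_{k<k'}n_kn_{k'}(Y_k'-Y_{k'}')(Y_k''-Y_{k'}'')}{\big\{\frac1{16}\sum_kn_k^2(Y_{k,1}-Y_{k,2})^2(Y_{k,3}-Y_{k,4})^2\big\}^{1/2}}.
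$$
The test rejects when $W$ exceeds the upper $\alpha/p$ normal quantile. The non-centrality
$$\nu=K^{-1/2}\min_t\sum_kn_k(\vartheta_k-t)^2$$
agrees up to constant factors with that of XGC.

**Theorem 1 (Debiased Wald-type test).** *Suppose Assumptions 1–3 hold, and each $\nabla M_k(X_{k,1};\theta_k^*)$ has fourth moment at most $R^4$ and covariance at least $I/R$. Let $K,n\to\infty$ with $K=o(n^2\log^4n)$. Under $\mathcal H_0^{(j)}$, $W\to\mathcal N(0,1)$ in distribution. If $\nu\to\infty$, the power tends to one.*

Both additional conditions are assumed by XGC, so this extends the conclusions of their Theorem 1 from $K=o(n)$. The sample sizes may be arbitrarily unbalanced, and each block sends $4p$ numbers.

### 3.3 Polynomial and Extreme Contrasts

A quadratic statistic accumulates squared biases. A product of $2q$ independent contrasts accumulates only their $2q$-th powers, at the cost of a larger variance.

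For each integer $1\le q\le L/2$, block $k$ divides $n$ of its observations into $2q$ groups. It computes one estimator from each, $Y_{k,q,1},\dots,Y_{k,q,2q}$, with $b=\lfloor n/(2q)\rfloor$ and $\ell=L/(4q)\le b$. The polynomial contrast is
$$U_q=\frac1K\sum_{k<k'}\prod_{i=1}^{2q}(Y_{k,q,i}-Y_{k',q,i}).$$
The same observations may be reused for different $q$.

Block $k$ also computes the median estimator $\tilde\theta_k$ with $m=n$ and $g=\lceil L\rceil$. The extreme contrast is
$$U_\infty=\max_k\tilde\theta_k^{(j)}-\min_k\tilde\theta_k^{(j)}.$$

## 4 A Combined Test

### 4.1 Finite Sample Analysis and Optimality

The best order $q$ depends on the unknown sparsity, so we use all orders together. For a constant $\tau$, the combined test rejects $\mathcal H_0^{(j)}$ if
$$U_\infty>\tau\sqrt{L/n}\qquad\text{or}\qquad U_q>(\tau a_q)^{2q}\ \text{ for some }1\le q\le L/2.$$
Each block sends $O(pL^2)$ numbers in one round. Let $\hat S$ be the set of rejected components.

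**Theorem 2 (Combined test for any number of blocks).** *There are constants $\tau$ and $C$, depending only on $(p,R,\alpha)$, such that the following hold under Assumptions 1–3 for all $n\ge2$ and $K\ge3$.*

*(a) The FWER is at most $\alpha$.*

*(b) For every $1\le q\le L/2$, $\ \mathrm P(j\notin\hat S)\le(Ca_q/\Xi_q)^q$.*

*(c) For every $1\le s\le K/2$, $\ \mathrm P(j\notin\hat S)\le C\psi_s/\Delta_s$.*

The test is therefore consistent as soon as $\max_s\Delta_s/\psi_s\to\infty$. The next theorem shows that the rate $\psi_s$ cannot be reduced.

**Theorem 3 (Minimax lower bound).** *Let $p\ge2$, $R\ge\max\{5,\sqrt p\}$ and $\eta\in(0,1)$. There is $c>0$, depending only on $\eta$, with the following property. For all $n\ge2$, $K\ge3$ and $1\le s\le cK$, there is a loss $M$, common to all blocks, such that with $n_k=n$ every test $\phi$ based on the pooled data satisfies*
$$\sup_{\mathcal H_0^{(j)}}\mathbb E\phi+\sup_{\Delta_s\ge c\psi_s}\mathbb E(1-\phi)\ge1-\eta.$$
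*The suprema are over $(F_1,\dots,F_K)$ satisfying Assumptions 1–3. The test may depend on $M$ and $s$.*

The distributions used in the proof also satisfy the assumptions of XGC for every fixed $v$, with constants free of $(n,K,s)$. Hence stronger moment conditions do not improve the rate.

### 4.2 Power Comparison

*A single deviating block.* By (2), $\psi_1\asymp\sqrt{L/n}$. A fixed deviation is detected whenever $\log K=o(n)$, whereas the guarantee for the ECT requires $K=o(n^v)$.

*Up to $n^2\log^4n$ blocks.* Here the second term of $a_q$ is at most a constant times the first for all $q\le\lceil\log K\rceil$. The choice $q=\max\{1,\lceil\log(K/s^2)\rceil\}$ is optimal up to constants, and
$$\psi_s^2\asymp n^{-1}\log(1+\sqrt K/s).$$
This is the rate for Gaussian means with known variance. For equal sample sizes, Theorem 2(b) with $q=1$ also gives consistency whenever $\nu\to\infty$.

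*Dense heterogeneity.* If $s\asymp K$, then
$$\psi_s\asymp n^{-1/2}K^{-1/4}+(nL)^{-1}.$$
The alternatives in Theorem 3 with $s=\lfloor cK\rfloor$ have $\nu\ge c'\sqrt K/(n\log^2K)$. This diverges when $K/(n^2\log^4n)\to\infty$. In that range no test can keep its level and be consistent for all losses and all alternatives with $\nu\to\infty$. The order $n^2\log^4n$ in Theorem 1 is therefore optimal.

*Intermediate sparsity.* If $K=n^a$ and $s=K^{1-\beta}$ with $0<\beta<1/2$, then
$$
-\frac{\log\psi_s}{\log n}\to\max_{q\ge1}\ \min\Big\{\frac12+\frac{a(1-2\beta)}{4q},\ 1-\frac{a\beta}{2q}\Big\}.
$$
For example, $K=n^4$ and $s=n^3$ give $\psi_s\asymp n^{-3/4}$, attained by the quartic contrast $U_2$. The Gaussian rate would be $n^{-1}$. The guarantees for $U_1$ and $U_\infty$ are only $n^{-1/2}$, up to logarithms.

Finally, consider the local alternatives of XGC. Independently across blocks, $\vartheta_k$ is shifted from a common value by $\sqrt{2c_n\log K/n}$ with probability $K^{-\beta}$, where $\beta\in(0,1)$ and $c_n\to c_\infty>0$.

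**Corollary 1 (Local power).** *Let $K\to\infty$ and $\log K=o(n)$. The power of the combined test tends to one if $c_\infty>C\max\{\beta-1/2,0\}$.*

*Proof.* Take $s=\lfloor K^{1-\beta}/2\rfloor$. With probability tending to one, $\Delta_s$ equals the shift. For $q=\lfloor tL\rfloor$ with fixed $t\in(0,1/2]$,
$$a_qs^{-1/(2q)}=\{1+o(1)\}\sqrt{tL/n}\;e^{(2\beta-1)/(4t)}.$$
Choose $t=\beta-1/2$ if $\beta>1/2$, and $t$ sufficiently small otherwise. Apply (1) and Theorem 2(b), noting that $q\to\infty$. ∎

The corresponding result of XGC needs $K=o(\sqrt n)$, and its threshold stays positive as $\beta\downarrow1/2$. Our constant $C$ is not optimized, so we do not claim a smaller threshold than theirs for $\beta$ near one.

## 5 Conclusions

The minimax rate for identifying a heterogeneous component is $\psi_s$, for any number of blocks. One round of communication attains it without knowledge of the sparsity. Nuisance components do not affect the rate while $K=O(n^2\log^4n)$. Beyond that order they impose a cost that no bias correction can remove.

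The optimality is in the worst case over losses with Lipschitz Hessians. The least favorable loss depends on $(n,K,s)$, and particular smoother losses may allow faster rates. The lower bound requires $p\ge2$ and $s\le cK$. The procedures use the constant $R$, and we have not studied their numerical performance. Sharp constants and data-driven tuning remain open.

# Appendix

Appendix A proves the theorems and Appendix B the lemmas. We use three classical facts (DeVore and Lorentz, 1993).

- **Chebyshev's growth bound.** If $P$ is a polynomial of degree at most $d$ and $|y|\ge1$, then $|P(y)|\le(|y|+\sqrt{y^2-1})^d\max_{[-1,1]}|P|$.
- **Bernstein's inequality.** A trigonometric polynomial $F$ of degree at most $d$ satisfies $\|F'\|_\infty\le d\|F\|_\infty$.
- **Derivatives of $T_m$.** On $[-1,1]$, $|T_m'|\le m^2$ and $(1-z^2)T_m''=zT_m'-m^2T_m$.

## A Proofs for Main Theorems

### A.1 Proof for Theorem 1

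Define vectors in $\mathbb R^K$ by
$$m_k=\sqrt{n_k}\,\mathbb EY_k',\quad \xi_k'=\sqrt{n_k}Y_k'-m_k,\quad \xi_k''=\sqrt{n_k}Y_k''-m_k,\quad w_k=\sqrt{n_k/N},$$
and let $\Pi=I-ww^\top$. The numerator of $W$ equals $(m+\xi')^\top\Pi(m+\xi'')$.

By Lemma 2, $\sqrt{n_k}(Y_{k,i}-\vartheta_k)$ is a sum of two terms. The first is bounded in $L^4$ and has variance bounded away from zero. The second tends to zero in $L^2$, uniformly in $k$. Hence $v_k=\operatorname{Var}\xi_k'\in[c,C]$ for large $n$, and the variables $n_k(Y_{k,i}-\mathbb EY_{k,i})^2$ are uniformly integrable.

Products of two independent uniformly integrable families are uniformly integrable. So the centered variables $\xi_k'\xi_k''$ satisfy Lindeberg's condition. With $V=\sum_kv_k^2\asymp K$, we obtain $\xi'^\top\xi''/\sqrt V\to\mathcal N(0,1)$.

The summands in the squared denominator are independent and uniformly integrable, with means exactly $v_k^2$. By the weak law of large numbers, their sum is $V\{1+o_p(1)\}$. Both limits hold for arbitrary $\vartheta_1,\dots,\vartheta_K$.

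Since $w^\top\xi'$ and $w^\top\xi''$ are $O_p(1)$, the numerator equals
$$\xi'^\top\xi''+|\Pi m|^2+O_p(|\Pi m|+1).$$
Put $m_k^*=\sqrt{n_k}\vartheta_k$, so that $|\Pi m^*|^2=\sqrt K\nu$. Lemma 2 gives
$$|m-m^*|^2\le\frac{CK}{n\log^2n}=o(\sqrt K).$$
Thus $|\Pi m|=K^{1/4}\{\sqrt\nu+o(1)\}$, which proves both claims. ∎

### A.2 Proof for Theorem 2

**Step 1: the extreme contrast.** For every $y>0$,
$$\mathrm P\Big(\max_k|\tilde\theta_k^{(j)}-\vartheta_k|\ge y\sqrt{L/n}\Big)\le(C/y)^{\lceil L\rceil}.\tag{4}$$
If $L=\log K$, this follows from Lemma 1, the union bound and $K\le e^{\lceil L\rceil}$. If $L=n$, the event is empty for $y>R$, and the bound is trivial for $y\le R$.

When $\Delta_1\ge2\tau\sqrt{L/n}$, failure to reject forces the maximum in (4) to be at least $\Delta_1/4$. After enlarging $C$, we get for all $\Delta_1>0$
$$\mathrm P(j\notin\hat S)\le\big(C\sqrt{L/n}\,/\Delta_1\big)^{\lceil L\rceil}.\tag{5}$$

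**Step 2: moments of $U_q$.** Since $b\ge n/(4q)$ and $e^\ell\le K^{1/(4q)}$, Lemma 2 bounds the bias and standard deviation of $Y_{k,q,i}$ by
$$\mathsf b_q=\frac{Cq^2}{nL},\qquad \sigma_q=C\Big(\sqrt{\frac qn}+\frac qnK^{1/(8q)}\Big).$$
Using $K^{-1/(8q)}\le8q/L$, we find $C_2=C_2(p,R)$ such that
$$2K^{1/(2q)}\mathsf b_q\le C_2a_q,\qquad 2K^{1/(4q)}\sigma_q\le C_2a_q.\tag{6}$$

Let $d_{kk'}=\mathbb EY_{k,q,1}-\mathbb EY_{k',q,1}$ and $d_{\max}=\max|d_{kk'}|$. By independence,
$$\mathbb EU_q=K^{-1}\sum_{k<k'}d_{kk'}^{2q}.$$
Each summand of $U_q$ shares a block with at most $2K$ summands and is independent of the rest. Bounding each covariance by the average of the two second moments gives
$$
\operatorname{Var}U_q\le\frac2K\sum_{k<k'}(d_{kk'}^2+2\sigma_q^2)^{2q}\le(2d_{\max})^{2q}\,\mathbb EU_q+(C_2a_q)^{4q}.\tag{7}
$$
The last step uses $(u+v)^{2q}\le2^{2q-1}(u^{2q}+v^{2q})$ and (6).

**Step 3: proof of (a).** Under $\mathcal H_0^{(j)}$ we have $d_{\max}\le2\mathsf b_q$. Then (6) gives $\mathbb EU_q\le(C_2a_q)^{2q}$, and (7) gives $\mathbb EU_q^2\le(2C_2a_q)^{4q}$. By Markov's inequality and (4), the rejection probability is at most
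$$(C/\tau)^{\lceil L\rceil}+\sum_{q\ge1}(2C_2/\tau)^{4q},$$
where $C$ does not depend on $\tau$. Choose $\tau$ so that this is at most $\alpha/p$, and sum over $j$.

**Step 4: proof of (b).** Put $\lambda=\Xi_q/a_q$. We may assume that $\lambda$ exceeds a large constant. If $\Delta_1\ge\sqrt{\lambda L/n}$, then (5) and $2q\le L$ give the claim.

Otherwise, (2) and (6) give $d_{\max}\le\Delta_1+2\mathsf b_q\le C\sqrt\lambda\,a_q$. For each $k$, the triangle inequality and (6) give
$$\Big(\sum_{k'}d_{kk'}^{2q}\Big)^{1/(2q)}\ge\Xi_q-K^{1/(2q)}\mathsf b_q\ge\lambda a_q/2.$$
Hence
$$\mathbb EU_q\ge\tfrac12(\lambda a_q/2)^{2q}\ge(\lambda a_q/3)^{2q}\ge2(\tau a_q)^{2q}.$$
By Chebyshev's inequality and (7),
$$\mathrm P(j\notin\hat S)\le\frac{4\operatorname{Var}U_q}{(\mathbb EU_q)^2}\le4(C/\lambda)^q+4(C/\lambda)^{4q}.$$
This proves (b).

**Step 5: proof of (c).** If $\psi_s=a_qs^{-1/(2q)}$ for some $q\le L/2$, use (b) and (1).

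Otherwise $\psi_s\ge\frac14\sqrt{L/n}$. This is clear if $\psi_s=1$, so suppose the minimizing $q$ exceeds $L/2$. When $L=\log K$, the first term of $a_qs^{-1/(2q)}$ is at least $\sqrt{q/n}\,K^{-1/(4q)}\ge\sqrt{L/(2en)}$. When $L=n$, the second term is at least $1/4$. Now (c) follows from (5) and $\Delta_1\ge\Delta_s$. ∎

### A.3 Proof for Theorem 3

We choose the loss so that homogeneity holds whenever the block means lie on a certain curve. We then match the moments of a prior on the curve with those of a prior that puts mass off it. The following lemma supplies the curve in the main case.

**Lemma 3.** *There is an absolute constant $C_0\ge2$ with the following property. For all integers $d,m\ge1$, there is a polynomial $\gamma$ with $\gamma(0)=\gamma(\pm1)=0$ and*
$$|\gamma|\le2,\qquad|\gamma''|\le C_0(1+m/d)^2\quad\text{on }[-1,1],$$
*such that every real polynomial $P(v,z)$ of degree at most $d$ in $v$ and $m$ in $z$ satisfies*
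$$\max_{|v|\le1}|P(v,0)|\le C_0^d\max_{|z|\le1}|P(\gamma(z),z)|.$$

We also use a standard consequence of the Hahn–Banach and Riesz theorems, which we call duality. A linear functional on a space of polynomials, bounded by $A$ times the maximum modulus over a compact set, is represented by a signed measure on that set of total variation at most $A$.

**Step 1: parameters.** Take $j=1$. In this proof $C$ denotes an absolute constant. Put
$$\Lambda=32/\eta,\quad \epsilon=\Lambda s/K,\quad \psi'=\psi_s/\sqrt\Lambda,\quad \delta=c_1\psi',\quad h=\tfrac12\sqrt{L/n},\quad m=\lceil2L\rceil.$$
The constant $c_1\le1/18$ will be small, depending only on $\eta$. By (2), $e^{4n\delta^2}\le K^{1/2}$ once $c_1$ is small. Taking $c$ small ensures that $K\ge1/c$ is as large as needed and that $1/K\le\epsilon\le e^{-2}$.

**Step 2: the model.** Let $f:\mathbb R\to\mathbb R$ satisfy
$$f(0)=0,\qquad|f'|\le\tfrac12,\qquad f'\text{ is }\tfrac12\text{-Lipschitz},\qquad|f|\le2\delta\text{ on }[-h,h].\tag{8}$$
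On $\Theta=B(0,3)$, define
$$M(x;\theta)=\mathcal A(\theta)-x^\top\theta,\qquad \mathcal A(\theta)=\frac{|\theta|^2}2+\frac12\int_{\theta^{(2)}-\theta^{(1)}}^{\theta^{(2)}+\theta^{(1)}}f(t)\,dt.$$
The Hessian of the integral term has fixed eigenvectors. Its only possibly nonzero eigenvalues are $f'(\theta^{(2)}+\theta^{(1)})$ and $-f'(\theta^{(2)}-\theta^{(1)})$. Hence $I/2\preceq\nabla^2\mathcal A\preceq3I/2$, and $\nabla^2\mathcal A$ is 1-Lipschitz.

For $|u|\le2\delta$ and $|t|\le h$, let $F_{u,t}$ have independent coordinates. The first is $\mathcal N(u,1)$, the second takes the values $\pm1$ with mean $t$, and any others are standard normal. The true parameter solves $\nabla\mathcal A(\theta^*)=(u,t,0,\dots,0)$. Since $\nabla\mathcal A(0)=0$, we have $|\theta^*|\le2$. The gradient of the loss at $\theta^*$ is $\mathbb EX-X$, so Assumptions 1–3 hold.

This gradient has bounded moments of every order and covariance between $3I/4$ and $I$. The outer product of $\nabla M(x;\theta)$ is $C(1+|x|)$-Lipschitz in $\theta$. So the assumptions of XGC hold too.

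We omit the zero coordinates from now on. Since $\nabla\mathcal A(0,t)=(f(t),t)$, we have $\theta^{(1),*}=0$ at every point of
$$\mathcal G=\{(f(t),t):|t|\le h\}.$$
At $(u,t)=(\delta,0)$, write $\theta^*=(y,z)$. The Hessian bound gives $|(\delta,0)-(f(z),z)|\le3|y|/2$. Therefore
$$\delta\le|\delta-f(z)|+|z|/2\le2|y|.\tag{9}$$

**Step 3: reduction to moments.** We will choose $f$, a probability measure $\mu$ on $\{(\pm\delta,0)\}$ with $\mu\{(\delta,0)\}\ge1/2$, and a signed measure $\zeta$ on $\mathcal G$. We require that $\zeta(\mathcal G)=1$, that $\epsilon\|\zeta\|\le1/2$, and that
$$
\mathcal D:=\epsilon^2\sum_{i\ge0}\sum_{l=0}^m\frac{n^i}{i!}\binom nl\Big\{\int u^it^l\,d(\mu-\zeta)\Big\}^2\le\frac{Cc_1^4}K+K^{-7/4}.\tag{10}
$$
We first show that this suffices. Let $\mathrm e_0$ be the point mass at $(0,0)$, and define the probability measures
$$\pi_0=\epsilon\zeta^++(1-\epsilon\|\zeta^+\|)\mathrm e_0,\qquad \pi_1=\epsilon\mu+\epsilon\zeta^-+(1-\epsilon\|\zeta^+\|)\mathrm e_0.$$
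Draw $(u_k,t_k)$ independently from $\pi_0$ or from $\pi_1$. Under $\pi_0$, the null hypothesis always holds.

Under $\pi_1$, the numbers of blocks at $(\delta,0)$ and at $(0,0)$ are binomial with means at least $\Lambda s/2$. By Chebyshev's inequality, both are at least $s$ with probability at least $1-16/\Lambda=1-\eta/2$. On that event, (9) gives $\Delta_s\ge\delta/2$.

Let $\varphi_0,\varphi_1$ be the mixture densities of one block with respect to $F_{0,0}^{\otimes n}$. The atom at the origin gives $\varphi_0\ge1/2$. The likelihood ratios at $(u,t)$ and $(u',t')$ have inner product $e^{nuu'}(1+tt')^n$. Expanding it shows that $\|\varphi_1-\varphi_0\|_2^2$ is the sum in (10), extended over all $l$.

If $L=n$, there are no terms with $l>m$. Otherwise $\binom nlh^{2l}\le\{eL/(4l)\}^l\le e^{-l}$ for $l>m$. Since $\epsilon\|\mu-\zeta\|\le1$, these terms total at most $e^{4n\delta^2}e^{-m}\le K^{-3/2}$.

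The chi-square divergence between the two $K$-block mixtures is therefore at most
$$(1+2\mathcal D+2K^{-3/2})^K-1\le\exp(Cc_1^4+4K^{-1/2})-1.$$
For small $c_1$ and large $K$, their total variation distance is at most $\eta/2$. The theorem follows with $c\le c_1/(2\sqrt\Lambda)$.

**Step 4: construction.** For integers $r\ge1$, define
$$A_r=\sqrt{r/n}\,K^{-1/(4r)}\epsilon^{-1/(2r)},\qquad B_r=\frac{r^2}{nL}\epsilon^{-1/(2r)}.$$
Then $A_r+B_r=a_r(\Lambda s)^{-1/(2r)}\ge\psi'$.

Put $C_1=4C_0^4$. Let $q$ be the largest $r$ with $A_r<\psi'/(2C_1)$, and let $q=0$ if there is none. This is finite because $A_r\to\infty$. For $r>q$ we have $\delta\le2C_1c_1A_r$. Using $(2r)!\ge(2r/e)^{2r}$, we get for small $c_1$
$$
4\epsilon^2\sum_{r>q}\frac{n^{2r}(2\delta)^{4r}}{(2r)!}\le\frac4K\sum_{r>q}\Big(\frac{2e\delta^2}{A_r^2}\Big)^{2r}\le\frac{Cc_1^4}K.\tag{11}
$$

*Case 1: $q=0$.* Take $f=0$, $\zeta=\mathrm e_0$ and $\mu$ uniform on $(\pm\delta,0)$. Then (11) implies (10).

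*Case 2: $q\ge1$ and $C_1\epsilon^{1/(2q)}\le1$.* Keep the same $\mu$, and put $a=C_1\delta\epsilon^{1/(2q)}\le\delta$. Take $\gamma$ from Lemma 3 with $d=8q$. Let $f(t)=a\gamma(t/h)$ on $[-h,h]$, extended linearly outside. On $[-h,h]$,
$$|f''|\le Ca(n/L)(1+L/q)^2.$$

Since $B_q\ge\psi'/2$, we have $a\le2C_1c_1q^2/(nL)$. If $q\le L$, this gives $|f''|\le Cc_1$. If $q>L$, the case assumption gives $2q\le\log(1/\epsilon)\le\log K$, so $L=n$ and $|f''|\le Ca\le Cc_1$. By Rolle's theorem $f'$ vanishes somewhere in $[-h,h]$. Hence (8) holds for small $c_1$.

Chebyshev's growth bound and duality give a signed measure $\zeta_0$ on $[-a,a]\times\{0\}$ that matches the moments of $\mu$ up to order $2q$, with $\|\zeta_0\|\le(2\delta/a)^{2q}$. Symmetrize it in $u$, so that all odd moments also match. For $r>q$,
$$\Big|\int u^{2r}\,d(\mu-\zeta_0)\Big|\le\delta^{2r}+(2\delta/a)^{2q}a^{2r}\le2(2\delta)^{2r}.\tag{12}$$

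Lemma 3 and duality give $\zeta$ on $\mathcal G$ with the same moments as $\zeta_0$ for all $i\le8q$ and $l\le m$. It has total mass one, and
$$\epsilon\|\zeta\|\le\epsilon C_0^{8q}(2\delta/a)^{2q}=4^{-q}.$$

In (10), the terms with $i\le8q$ vanish unless $l=0$ and $i=2r>2q$, where (12) applies. For $i>8q$, bound each square by twice the sum of the squared moments of $\mu$ and of $\zeta$. The terms with $i\le8q$ and the contribution of $\mu$ are together bounded by (11). The contribution of $\zeta$ is at most
$$(1+h^2)^n\sum_{i>8q}\frac{(4na^2)^i}{i!}\le K^{1/4}\sum_{i>8q}\Big(\frac{4ena^2}i\Big)^i.$$

From $\delta\le2C_1c_1A_{q+1}$ and $\epsilon\le1$, we get
$$a\le2C_1^2c_1\sqrt{(q+1)/n}\;K^{-1/(4q+4)}.$$
So $4ena^2/i\le\frac12K^{-1/(4q)}$ for $i>8q$ and small $c_1$. The contribution of $\zeta$ is then at most $K^{-7/4}$, which proves (10).

*Case 3: $q\ge1$ and $C_1\epsilon^{1/(2q)}>1$.* Let $q'\le q$ be the smallest positive integer with $C_1\epsilon^{1/(2q')}>1$. Then
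$$q'\le1+\tfrac12\log(1/\epsilon)\le\log(1/\epsilon),\qquad A_{q'}\le\epsilon^{-1/(2q')}A_q<\psi'/2.$$
Consequently
$$\psi'\le2B_{q'}\le\frac{2C_1\log^2(1/\epsilon)}{nL}.\tag{13}$$

Put $w=\min\{1/2,\log(1/\epsilon)/(9L)\}$. Let $f(t)=\delta\sin^2\{\pi t/(2wh)\}$ for $|t|\le wh$, and $f(t)=\delta$ otherwise. The Lipschitz constant of $f'$ is at most $20\delta n/(w^2L)$. If $w<1/2$, this is at most $Cc_1$ by (13). If $w=1/2$, then $\log K\ge\log(1/\epsilon)>L$, so $L=n$ and the constant is at most $80c_1$. Thus (8) holds.

Let $P(t)$ have degree at most $m\le3L$. Apply Chebyshev's growth bound to its even part, viewed as a polynomial in $t^2$. This gives
$$|P(0)|\le\Big(\frac{1+w}{1-w}\Big)^{m/2}\max_{wh\le|t|\le h}|P(t)|.$$
The factor is at most $e^{9Lw/2}\le\epsilon^{-1/2}$.

Let $\mu$ be the point mass at $(\delta,0)$. Duality gives $\zeta$ on $\{(\delta,t):wh\le|t|\le h\}\subset\mathcal G$ that matches its moments in $t$ up to order $m$, with $\epsilon\|\zeta\|\le\sqrt\epsilon\le1/2$. Both measures have $u=\delta$ on their supports, so $\mathcal D=0$. ∎

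## B Proofs for Lemmas

By Assumption 2 and dominated convergence, $\Psi(\theta)=\mathbb E\nabla M(X;\theta)$ is continuously differentiable on $B(\theta^*,1/R)$. Its derivative is $R$-Lipschitz, with $\nabla\Psi(\theta^*)=H$, and $\Psi(\theta^*)=0$.

### B.1 Proof for Lemma 1

We first use the localization argument of Zhang et al. (2013) on a single group of size $m_0$. Let $y\le1/(2R)$ and $z=y/(4R)$. By Chebyshev's inequality, the following hold together with probability at least $1-C/(m_0y^2)$:

- the average of $G(X_i)$ is at most $2R$;
- the empirical Hessian at $\theta^*$ is within $z$ of $H$;
- the empirical gradient at $\theta^*$ has norm less than $z/(4R)$.

On this event, the empirical Hessian on $B(\theta^*,z)$ is within $3Rz$ of $H$, and hence at least $I/(2R)$. By Taylor's theorem, the empirical loss on the boundary of that ball exceeds its value at $\theta^*$. Convexity places every minimizer inside the ball. The errors of the estimator and its Hessian thus sum to at most $4Rz=y$.

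For the estimator alone, the bound $C/(m_0y^2)$ extends to all $y>0$, because its error never exceeds $R$.

If more than half of the groups have error at most $y/(2p)$, the medians have total error at most $y$. Since $m_0\ge m/(2g)$, the opposite event has probability at most $2^g\{Cg/(my^2)\}^{g/2}$. ∎

### B.2 Proof for Lemma 2

For $b<b_0$, the claims follow from $|Y-\vartheta|\le R$ and $\ell\le b_0$. Assume $b\ge b_0$. We first choose $C_*$ large. We then choose $c_0$ small and $b_0$ large, so that all groups are nonempty, $x\ge1$ and $\varrho\le1/(8R^2)$. Note that
$$x\ge c_0(\ell+\log b),\qquad b\le e^x\le be^\ell.$$

**Step 1: the kernel.** For odd $D$ we have $|T_D(\sin y)|=|\sin Dy|$. Hence $|T_D(z)/z|\le\min\{D,1/|z|\}$ on $[-1,1]$, and $|T_D(z)/z|\ge2D/\pi$ for $|z|\le1/D$. The normalizing integral of $\kappa$ is thus at least $D^3/4$. The Chebyshev recurrence shows that the absolute coefficients of $T_D$ sum to at most $3^D$. So $\kappa$ is even and nonnegative, with
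$$\int_{-1}^1z^2\kappa(z)\,dz\le C/D^2,\qquad\sum_i|\kappa_i|\le4\cdot81^D.\tag{14}$$
Let $\kappa_\varrho(u)=\prod_e(3\varrho)^{-1}\kappa\{u^{(e)}/(3\varrho)\}$, a probability density on $Q=[-3\varrho,3\varrho]^p$.

**Step 2: the initial estimate.** For large $C_*$, Lemma 1 shows that
$$\mathcal E=\{|\tilde\theta-\theta^*|+\|\tilde H-H\|\le\varrho/2\}$$
has probability at least $1-e^{-6x}$. In Steps 2–4, we condition on a value of the first part of the sample in $\mathcal E$.

Then $\|\tilde H^{-1}\|\le2R$ and $\mathcal B\subset B(\theta^*,3\varrho/2)\subset\Theta$. The map $\Gamma=\tilde H^{-1}\Psi$ satisfies
$$\|\nabla\Gamma-I\|\le4R^2\varrho\le1/2\quad\text{on }\mathcal B.$$
It is therefore injective with positive Jacobian, and $\frac12|\theta-\theta^*|\le|\Gamma(\theta)|\le\frac32|\theta-\theta^*|$. For $|u|\le\varrho/4$, the map $\theta\mapsto\theta-\Gamma(\theta)+u$ is a contraction of $B(\theta^*,\varrho/2)\subset\mathcal B$ into itself. Hence
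$$B(0,\varrho/4)\subset\Gamma(\mathcal B)\subset B(0,9\varrho/4)\subset Q.$$

**Step 3: conditional bias.** Put $r(\theta)=\{\theta-\tilde\theta-\Gamma(\theta)+\Gamma(\tilde\theta)\}^{(j)}$. Then
$$\vartheta=\tilde\theta^{(j)}-\Gamma^{(j)}(\tilde\theta)+r(\theta^*),\qquad|r(\theta^*)|\le C\varrho^2.\tag{15}$$
Since the groups are independent, the integral in (3) has expectation
$$\int_{\mathcal B}r(\theta)\,\kappa_\varrho(\Gamma(\theta))\det\nabla\Gamma(\theta)\,d\theta=\int_Q\tilde r(u)\kappa_\varrho(u)\,du.$$
Here $\tilde r=r\circ\Gamma^{-1}$ on $\Gamma(\mathcal B)$, and $\tilde r=0$ elsewhere. The bounds in Step 4 justify exchanging expectation and integral.

For $u=\Gamma(\theta)$, we have $r(\theta)-r(\theta^*)=(\theta-\theta^*-u)^{(j)}$. Since $\nabla\Gamma$ is Lipschitz, $\theta-\theta^*=\nabla\Gamma(\theta^*)^{-1}u+O(|u|^2)$. Let $w^\top$ be row $j$ of $\nabla\Gamma(\theta^*)^{-1}-I$, so that $|w|\le C\varrho$. Then
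$$|\tilde r(u)-r(\theta^*)-w^\top u|\le C|u|^2$$
on $\Gamma(\mathcal B)$. The same bound holds on the rest of $Q$, where $|u|\ge\varrho/4$ and the left side is at most $C\varrho^2$.

The linear term integrates to zero against $\kappa_\varrho$. By (14) and (15),
$$|\mathbb EY^\circ-\vartheta|\le C\varrho^2/D^2\le C/(bx).\tag{16}$$

**Step 4: conditional second moment.** Each group in the third part has at least $cb/x$ observations. For such a group and any $\theta\in\mathcal B$,
$$\|\hat\Gamma(\theta)-\Gamma(\theta)\|_2+\|\nabla\hat\Gamma(\theta)-\nabla\Gamma(\theta)\|_2\le C'\sqrt{x/b},$$
where $C'$ does not depend on $C_*$. Take $C_*\ge2C'$, so that $\|\hat\Gamma(\theta)\|_2\le3\varrho$. Then
$$\|\hat\kappa(\theta)\|_2\le C\varrho^{-p}81^{pD},\qquad\|\hat J(\theta)\|_2\le C,\qquad\|\hat r(\theta)\|_2\le C\varrho^2.$$
The first bound uses (14) and independence. The second uses Hadamard's inequality and independence of the rows. The third follows by integrating $I-\nabla\hat\Gamma$ along the segment from $\tilde\theta$ to $\theta$.

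The three factors are independent. By Minkowski's inequality, the integral in (3) has second moment at most $C81^{2pD}\varrho^4$. This is at most $Ce^{x/2}/b^2$, because $pD\le x/40+2p$.

The $L^2$ norm of $\tilde H^{-1}\nabla M(X;\tilde\theta)-H^{-1}\nabla M(X;\theta^*)$ is at most $C\varrho$. So $-(\hat\Gamma_0-\Gamma)^{(j)}(\tilde\theta)$ is within $C\varrho/\sqrt b$ of $\bar\xi$ in $L^2$. Together with (15), this yields
$$\mathbb E(Y^\circ-\vartheta-\bar\xi)^2\le Ce^{x/2}/b^2.\tag{17}$$

**Step 5: projection.** The projection interval contains $[\vartheta-e^{2x},\vartheta+e^{2x}]$. Therefore
$$|Y-\vartheta|\le|Y^\circ-\vartheta|,\qquad|Y-Y^\circ|\le e^{-2x}(Y^\circ-\vartheta)^2.$$
By (17) and $\mathbb E\bar\xi^2\le C/b$, projection changes the conditional mean on $\mathcal E$ by at most $Ce^{-x}/b$.

Off $\mathcal E$, we have $|Y-\vartheta|\le2R+e^{2x}$. That event contributes at most $Ce^{-2x}\le Ce^{-x}/b$ to the first two absolute moments of $Y-\vartheta$.

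The bias bound now follows from (16). The second moment bound follows from (17) and
$$e^{x/2}/b^2\le e^{\ell/2}b^{-3/2}\le1/b+e^\ell/b^2.$$

For the last claim, projection is 1-Lipschitz, so
$$|Y-\vartheta-\bar\xi|\le|Y^\circ-\vartheta-\bar\xi|+|\bar\xi|\,\mathbb I\{|\bar\xi|>1\}.$$
On $\mathcal E$, use (17), $e^x\le eb$ and $\mathbb E\bar\xi^4\le C/b^2$. The complement contributes at most $Ce^{-2x}\le C/b^2$, because $\bar\xi$ is independent of $\mathcal E$. ∎

### B.3 Proof for Lemma 3

**Step 1: an interpolation inequality.** We need an elementary inequality of Logvinenko–Sereda type; see Kovrijkine (2001) for general versions.

Let $F$ be a real trigonometric polynomial of degree at most $N_0$, with $|F|$ maximal at $x^*$. Let $\omega>0$, $0<w\le1$ and $J=\lceil30N_0/\omega\rceil\ge1$. Given $x_0$ with $|x_0-x^*|\le\pi/\omega$, put $x_l=x_0+lw/(J\omega)$ for $0\le l<J$. We claim that
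$$\|F\|_\infty\le2(30/w)^{J-1}\max_l|F(x_l)|.\tag{18}$$

Interpolate $F$ at these nodes by an algebraic polynomial of degree $J-1$. All nodes are within $5/\omega$ of $x^*$. By Bernstein's inequality, the interpolation error at $x^*$ is at most
$$\frac{(5N_0/\omega)^J}{J!}\|F\|_\infty\le\Big(\frac{5eN_0}{\omega J}\Big)^J\|F\|_\infty\le\tfrac12\|F\|_\infty.$$
The absolute values of the Lagrange basis polynomials at $x^*$ sum to at most
$$\sum_{l=0}^{J-1}\frac{(5J/w)^{J-1}}{l!\,(J-1-l)!}=\frac{(10J/w)^{J-1}}{(J-1)!}\le(10e/w)^{J-1}.$$
This proves (18).

**Step 2: the curve.** Let $\omega_0$ be the smallest odd integer with $\omega_0\ge2+m/d$. For $i\ge1$, put
$$\omega_i=3^i\omega_{i-1},\qquad b_i=(\omega_1/\omega_i)^3.$$
Let $I$ be the smallest integer with $3^I\ge60d$, and define
$$\gamma(z)=(1-z^2)\sum_{i=1}^Ib_iT_{\omega_i}(z).$$
All $\omega_i$ are odd, so $\gamma(0)=\gamma(\pm1)=0$. Also $|\gamma|\le\sum_ib_i\le2$.

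The second derivative of $(1-z^2)T_\omega$ is $-3zT_\omega'-(\omega^2+2)T_\omega$, which is at most $6\omega^2$ in absolute value. Hence
$$|\gamma''|\le6\sum_ib_i\omega_i^2\le12\omega_1^2\le C(1+m/d)^2.$$

**Step 3: passing from one scale to the next.** Put $\tilde P(v,x)=P(v\sin^2x,\cos x)$ and $G_i(x)=\sum_{l\le i}b_l\cos\omega_lx$, with $G_0=0$. Define
$$S_i=\max\{|\tilde P(G_{i-1}(x)+v,x)|:x\in\mathbb R,\ |v|\le b_i\},\qquad1\le i\le I.$$
Since $b_1=1$, taking $x=\pi/2$ gives $S_1\ge\max_{|v|\le1}|P(v,0)|$.

Fix $|v|\le b_i$. The function $F(x)=\tilde P(G_{i-1}(x)+v,x)$ is a trigonometric polynomial of degree at most $d(\omega_{i-1}+2)+m\le2d\omega_{i-1}$. Apply (18) with $N_0=2d\omega_{i-1}$ and $\omega=\omega_i$, so that $J=\lceil60d\,3^{-i}\rceil$. By periodicity, we can choose $x_0$ with $b_i\cos\omega_ix_0=v$.

For $i<I$, take $w=b_{i+1}/b_i=27^{-(i+1)}$. At every node, $|v-b_i\cos\omega_ix_l|\le b_iw=b_{i+1}$, so $|F(x_l)|\le S_{i+1}$. Therefore
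$$S_i\le2\,(30\cdot27^{i+1})^{60d\,3^{-i}}S_{i+1}.$$

For $i=I$, we have $J=1$ and the only node is $x_0$. There $F(x_0)=P(\gamma(\cos x_0),\cos x_0)$, so $S_I\le2\max_{|z|\le1}|P(\gamma(z),z)|$.

Multiplying these inequalities gives
$$
S_1\le2^I\exp\Big\{60d\sum_{i\ge1}3^{-i}\log(30\cdot27^{i+1})\Big\}\max_{|z|\le1}|P(\gamma(z),z)|.
$$
The series converges and $2^I\le180d$, so the factor is at most $C_0^d$ for an absolute constant $C_0$. ∎
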